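# On the Exact Calibration of Geometric Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** The index of a geometric conditional quantile is not a probability level, and its meaning changes with the covariate. We construct a differential equation, driven only by geometric ranks, that removes this defect in every dimension $d\ge2$. Suppose that each conditional density, and the density of its geometric rank, is bounded; a density bounded by a multiple of $(1+\|y\|)^{-d-2}$ qualifies. Then almost every trajectory has finite length, and its end point is exactly uniform on the unit ball and independent of the covariate. This gives nested conditional regions with prescribed probability content. The main step is a global decay estimate for the energy distance that is faster than $1/t$. Under local tail and Hölder conditions, the kernel estimator keeps its usual rate at every fixed time, and a smoothed version is consistent uniformly in time, the limit included.

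**AMS subject classification:** 62G05, 62G20, 62H05.

**Key words and phrases:** Distribution-free ranks; energy distance; geometric conditional quantile; kernel function; reference regions.

## 1 Introduction

A common task is to judge whether a $d$-dimensional response $Y$ is unusual, and in which direction, given an $s$-dimensional covariate $X$. For $d=1$, conditional quantiles do this because the conditional rank of a continuous response is uniform and independent of $X$. Cheng and De Gooijer (2004) proposed the geometric quantiles of Chaudhuri (1996) for $d\ge2$. They obtained a Bahadur representation for a kernel estimator and suggested its use for classifying blood pressure readings. Chowdhury and Chaudhuri (2019) extended the estimation theory to functional data.

For such classification an essential property is missing. Let $U(z)=z/\|z\|$, with $U(0)=0$, and define the geometric rank function of a measure $\mu$ by
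$$F_\mu(z)=\int U(z-z')\,\mu(dz').$$
If the law $P_x$ of $Y$ given $X=x$ has a density, $F_{P_x}$ is a homeomorphism onto the open unit ball $B$. Its inverse is the geometric conditional quantile $Q(\cdot|x)$; see Koltchinskii (1997). The law of $F_{P_x}(Y)$, however, depends on $P_x$, and it is never the uniform law $\nu$ on $B$. Indeed, $\mathbb E[\|F_{P_x}(Y)\|^2|X=x]$ is the mean cosine of an angle of a random triangle. It is therefore less than $1/2$, whereas the second moment of $\nu$ is $d/(d+2)$.

Relabelling the contours corrects their total content, but not the distribution of mass over directions. Exactly distribution-free ranks have instead been obtained by ordering the coordinates (Rosenblatt, 1952) or by optimal transport (Carlier, Chernozhukov and Galichon, 2016; Hallin et al., 2021). Hallin and Konen (2024) compare the geometric and transport approaches.

In this paper we obtain such ranks from geometric ranks alone. Starting at $R_0(y|x)=F_{P_x}(y)$, let $R_t=R_t(y|x)$ solve
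$$\partial_tR_t=(I_d-R_tR_t^T)\{F_{\rho_t}(R_t)-F_\nu(R_t)\},\tag{1.1}$$
where $\rho_t$ is the law of $R_t(Y|x)$ given $X=x$. Thus the current ranks are ranked again, and the result is compared with what uniform ranks would give. We prove that $R_t(Y|X)$ converges almost surely to a uniform vector independent of $X$, and that the limiting map can be estimated.

To our knowledge, the idea of ranking repeatedly goes back to Marden (1999). Equation (1.1) is a weighted gradient flow of the energy distance (Székely and Rizzo, 2013), and the closest results concern unweighted flows of this kind. Chizat et al. (2026) obtain rates on the torus, which beyond the Coulomb case require a start near the target. Rosenzweig, Slepčev and Wang (2026) prove convergence to the target in $\mathbb R^d$ under time-uniform bounds on the solution. Lin and Rigollet (2026) use entropy to obtain global convergence for uniform targets, as Cozzi and Santambrogio (2025) did for the sliced Wasserstein flow with a Gaussian target.

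We borrow the entropy idea, and the matrix in (1.1) is chosen to make it work on the ball. It gives energy decay of order $1/t$. This bounds the distance travelled during $[t,2t]$ only by a constant, so it yields convergence in law but no limiting rank map. Our main contribution is an inequality of Łojasiewicz type, Lemma A.4, which gives a faster rate from every bounded starting density. We know of no earlier global theorem on convergence of the trajectories of a continuum energy distance flow in dimension $d\ge2$.

Section 2 states the conditions and the main result. Section 3 treats estimation, Section 4 reference regions, and Section 5 gives a summary. The proofs are in the Appendix. Throughout, $d\ge2$, $f(y|x)$ is the density of $P_x$, and $g$ is the density of $X$. We write
$$A_\mu(z)=\int\frac{I_d-U(z-z')U(z-z')^T}{\|z-z'\|}\,\mu(dz'),\qquad 
\mathcal E(\rho)=-\iint\|z-z'\|\,(\rho-\nu)(dz)\,(\rho-\nu)(dz').$$

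## 2 Main Result

The first condition below is all that the main theorem needs. The other two are used for estimation.

CONDITION 1. *The density $f(\cdot|x)$ is bounded, and $f(y|x)\le M\det A_{P_x}(y)$ for all $y$ and some $M=M(x)$.*

CONDITION 2. *The density $g$ is continuous and positive at $x$. There are $L,\lambda>0$ such that, for all $x'$ near $x$,*
$$f(y|x')\le L(1+\|y\|)^{-d-2}\ \text{ for all }y,\qquad\int|f(y|x')-f(y|x)|\,dy\le L\|x'-x\|^\lambda.$$

CONDITION 3. *The kernel satisfies $c_1\mathbb I_{(\|z\|\le r_0)}\le K(z)\le c_2\mathbb I_{(\|z\|\le r_0)}$ for some $r_0,c_1,c_2>0$. Also, $h_n\to0$ and $nh_n^s\to\infty$.*

Since $A_{P_x}$ is the Jacobian matrix of $F_{P_x}$, Condition 1 says that $\rho_0$ has a density bounded by $M$. By Lemma A.1 it follows from Condition 2, and it also holds for all multivariate Student laws, including the Cauchy law. It implies that the entropy
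$$H=\int\log\frac{d\rho_0}{d\nu}\,d\rho_0$$
is finite.

**Theorem 2.1.** *Let Condition 1 hold at $x$, let $Y\sim P_x$, and put $\beta=1/(6d+20)$. There is a constant $C$, depending only on $d$, with the following properties.*

*(i) Equation (1.1) has a unique solution with values in $\bar B$ for all $t\ge0$. Each $R_t(\cdot|x)$ is a $C^1$ diffeomorphism of $\mathbb R^d$ onto $B$.*

*(ii) For all $t>0$,*
$$\mathcal E(\rho_t)\le\min\left\{\frac{2H}{(d+1)t},\ C\Big(\frac{1+H}{t}\Big)^{1+2\beta}\right\}.\tag{2.1}$$

*(iii) For all $t>0$,*
$$\Big\{\mathbb E\Big(\int_t^\infty\|\partial_\tau R_\tau(Y|x)\|\,d\tau\Big)^2\Big\}^{1/2}\le C(1+H)\,t^{-\beta}.\tag{2.2}$$
*The limit $R_\infty(Y|x)=\lim_{t\to\infty}R_t(Y|x)$ exists almost surely and has law $\nu$.*

Where the limit does not exist, we set $R_\infty=R_0$.

**Corollary 2.2.** *Suppose that Condition 1 holds for almost every value of $X$.*

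*(i) $R_\infty(Y|X)$ is uniform on $B$ and independent of $X$.*

*(ii) If $Y$ is replaced by $a(X)+b(X)O(X)Y$, with $b>0$ and $O$ orthogonal, then $R_\infty(Y|X)$ is replaced by $O(X)R_\infty(Y|X)$.*

*(iii) If $P_x$ satisfies Condition 1 and is spherically symmetric about $a$, then for $P_x$-almost every $y$,*
$$R_\infty(y|x)=P_x\{y':\|y'-a\|\le\|y-a\|\}^{1/d}\,U(y-a).$$

At a finite time $R_t=S_t\circ F_{P_x}$, where $S_t$ is a diffeomorphism of $B$. The inverse of $R_t$ is thus $Q(S_t^{-1}(u)|x)$. The construction keeps the geometric conditional quantiles and changes their indices.

The value of $\beta$ is not claimed to be optimal. The proof applies to every starting law on $B$ with a bounded density, and in that generality the order $1/d$ cannot be improved; see the end of Section A.2.

## 3 Estimation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. We use the Nadaraya–Watson weights
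$$w_{n,i}=\frac{K((x-X_i)/h_n)}{\sum_jK((x-X_j)/h_n)}.$$

### 3.1 Fixed time

Put $\hat R_0(y)=\sum_iw_{n,i}U(y-Y_i)$. The estimator of Cheng and De Gooijer (2004) inverts this function. The sample version of (1.1) is
$$\partial_t\hat R_t(y)=\big(I_d-\hat R_t(y)\hat R_t(y)^T\big)\Big\{\sum_iw_{n,i}U\big(\hat R_t(y)-\hat R_t(Y_i)\big)-F_\nu\big(\hat R_t(y)\big)\Big\}.\tag{3.1}$$
At the observations this is a closed system of ordinary differential equations. Any other $y$ requires one more equation.

**Theorem 3.1.** *Under Conditions 2 and 3, (3.1) has a unique solution for all $y$ and $t\ge0$, with probability tending to one. If $Y_0\sim P_x$ is independent of the sample, then for every fixed $\tau<\infty$,*
$$\sup_{t\le\tau}\|\hat R_t(Y_0)-R_t(Y_0|x)\|=O_P\big((nh_n^s)^{-1/2}+h_n^\lambda\big).$$

Calibration to any fixed accuracy therefore retains the usual kernel rate, whose exponents do not involve $d$.

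### 3.2 Unrestricted time

Replace each $Y_i$ by the uniform law on the ball of radius $a_n$ about it, keeping the weight $w_{n,i}$. Let $\tilde f$ be the resulting density. It is bounded and compactly supported, so Theorem 2.1 applies to it and defines maps $\tilde R_t$, $0\le t\le\infty$.

**Theorem 3.2.** *Under Conditions 2 and 3, if $a_n\to0$ and $nh_n^sa_n^d\to\infty$, then*
$$\int\sup_{0\le t\le\infty}\|\tilde R_t(y)-R_t(y|x)\|\,f(y|x)\,dy\longrightarrow0\quad\text{in probability}.$$

## 4 Application

For $0<\alpha<1$ and $0\le t\le\infty$, define the nested reference regions
$$\mathcal C_t(\alpha|x)=\{y:\|R_t(y|x)\|\le\alpha^{1/d}\}.$$
Define $\tilde{\mathcal C}_t(\alpha|x)$ in the same way from $\tilde R_t$. For $t=0$ these are geometric quantile regions, and for every finite $t$ they are homeomorphic to closed balls.

**Corollary 4.1.** *Under Condition 1, $P_x\{\mathcal C_\infty(\alpha|x)\}=\alpha$ for all $\alpha$, and*
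$$\sup_\alpha|P_x\{\mathcal C_t(\alpha|x)\}-\alpha|\le C\,(H/t)^{1/(d+3)},\tag{4.1}$$
*where $C$ depends only on $d$. Under the conditions of Theorem 3.2, for every sequence $t_n\to\infty$, with $t_n=\infty$ allowed,*
$$\sup_\alpha P_x\{\tilde{\mathcal C}_{t_n}(\alpha|x)\,\triangle\,\mathcal C_\infty(\alpha|x)\}\longrightarrow0\quad\text{in probability}.\tag{4.2}$$

Consider systolic and diastolic blood pressure given age, and suppose that Condition 1 holds at every age. A rule that flags a subject when $R_\infty(Y|X)$ falls in a Borel set $D$ then flags exactly the fraction $\nu(D)$ of the reference population at each age. The set may be an outer shell, or only a sector of one. No model for the dependence of spread, correlation or skewness on age is needed.

## 5 Summary

Under Condition 1, the flow (1.1) turns geometric conditional ranks into exactly uniform ranks that are independent of the covariate. Under the conditions of Theorem 3.2, the resulting regions can be estimated consistently with no upper limit on the running time. We have not proved that $R_\infty$ is continuous or one-to-one, and Theorem 3.2 gives no rate. These questions remain open.

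## Appendix A: Proofs of the Main Results

Unless stated otherwise, $C$ denotes a constant that depends only on $d$ and may change from line to line. We put $\kappa=(d+1)/2$ and $\Gamma(z)=I_d-zz^T$, and write $B_r$ for the centred ball of radius $r$. We shall use the elementary inequality
$$\|U(z)-U(z')\|\le2\|z-z'\|/\|z\|.\tag{A.1}$$
If $\mu$ has a bounded density, $F_\mu$ is $C^1$ with positive definite derivative $A_\mu$, because $1/\|z\|$ is locally integrable.

### A.1 Some lemmas

**Lemma A.1.** *Let $P$ have a bounded density $f$. There is $c_0>0$ such that*
$$\det A_{\tilde P}(y)\ge c_0(1+\|y\|)^{-d-2}$$
*for all $y$ and all $\tilde P$ with a bounded density sufficiently close to $f$ in $L^1$. Moreover, $f/\det A_P$ is bounded if $f$ lies between two positive multiples of $(1+\|y\|)^{-p}$ for some $p>d$.*

*Proof.* Choose $r\ge1$ with $P(B_r)>0$, and let
$$a=\inf_\ell\int_{B_r}\min\{1,\operatorname{dist}(y',\ell)^2\}f(y')\,dy',$$
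where the infimum is over all lines. Thin tubes in $B_r$ have uniformly small probability, so $a>0$. Also, $a$ is a 1-Lipschitz function of $f\in L^1$.

Put $V(y)=\int\|y-y'\|^{-1}f(y')\,dy'$, so that $V(y)\ge a/(r+\|y\|)$. The matrix $VI_d-A_P$ is nonnegative definite with trace $V$. Hence $d-1$ eigenvalues of $A_P$ are at least $V/2$. For any unit vector $e$,
$$e^TA_P(y)e=\int\frac{\operatorname{dist}(y',y+\mathbb Re)^2}{\|y-y'\|^3}f(y')\,dy'\ge\frac a{(r+\|y\|)^3}.$$
This proves the first claim. For the second, restrict the last integral to $\|y'-y\|\le1+\|y\|$. This bounds the smallest eigenvalue below by a multiple of $f(y)(1+\|y\|)^{d-1}$. □

For a law $\rho$ on $\bar B$, write $v=F_\rho-F_\nu$ and $b_\rho=\Gamma v$.

**Lemma A.2.** *Let $\rho_0$ be a law on $B$ with density at most $M$. The equation*
$$\partial_tS_t=b_{\rho_t}(S_t),\qquad S_0=\mathrm{id},\qquad\rho_t=\rho_0\circ S_t^{-1},$$
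*has a unique global solution. Each $S_t$ is a $C^1$ diffeomorphism of $\bar B$ preserving $B$, and $\rho_t$ has density at most $Me^{Ct}$.*

*Proof.* If $\rho$ has a bounded density, $b_\rho$ is $C^1$ and tangent to the unit sphere. On $\bar B$,
$$\operatorname{div}b_\rho=\operatorname{tr}(\Gamma A_\rho)-\operatorname{tr}(\Gamma A_\nu)-(d+1)\langle z,v\rangle\ge-C,\tag{A.2}$$
since the first term is nonnegative. Let $Z\sim\rho$ have density at most $M'$, and let $\tilde Z\sim\tilde\rho$ be any random point of $\bar B$ on the same probability space. Since $\mathbb E\|z-Z\|^{-1}\le CM'$, (A.1) gives
$$\|b_\rho(z)-b_{\tilde\rho}(\tilde z)\|\le C(1+M')\big(\|z-\tilde z\|+\operatorname{ess\,sup}\|Z-\tilde Z\|\big).\tag{A.3}$$

Start with $S^0_t=\mathrm{id}$. Let $S^{k+1}$ be the flow of $b_{\rho^k_t}$, where $\rho_t^k=\rho_0\circ(S^k_t)^{-1}$. By (A.2) and Liouville's formula, every $\rho_t^k$ has density at most $Me^{Ct}$. This bound and weak continuity in $t$ make the fields and their space derivatives jointly continuous.

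Put $\Delta_k(t)=\sup_u\|S_t^{k+1}(u)-S_t^k(u)\|$. On a bounded time interval, (A.3) and Gronwall's inequality give $\Delta_k(t)\le C'\int_0^t\Delta_{k-1}$, with $C'$ independent of $k$. Hence $S^k$ converges uniformly to a solution with the same density bound. Being the flow of a $C^1$ field tangent to the sphere, this solution consists of diffeomorphisms preserving $B$. Uniqueness follows from (A.3), which requires a density bound for only one of the two solutions. □

We next use the representation of the energy distance by projections; see Baringhaus and Franz (2004). Let $\theta$ be uniform on the unit sphere and put $c=1/\mathbb E|\theta_1|$. Then
$$\|z\|=c\,\mathbb E_\theta|\langle\theta,z\rangle|,\qquad U(z)=c\,\mathbb E_\theta[\theta\operatorname{sgn}\langle\theta,z\rangle].$$
For a compactly supported signed measure $\sigma$ of total mass zero, let $\delta_\theta(r)=\sigma\{z:\langle\theta,z\rangle\le r\}$. Integration by parts, Plancherel's theorem and polar coordinates give
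$$\|\sigma\|_*^2:=-\iint\|z-z'\|\,d\sigma\,d\sigma=2c\,\mathbb E_\theta\int\delta_\theta^2\,dr=c'\int\frac{|\hat\sigma(\xi)|^2}{\|\xi\|^{2\kappa}}\,d\xi,\tag{A.4}$$
with $c'=c'(d)>0$. Denote the associated inner product by $\langle\cdot,\cdot\rangle_*$.

From now on $\sigma=\rho-\nu$, where $\rho$ has a bounded density on $B$. Then $\mathcal E=\|\sigma\|_*^2$, each $\delta_\theta$ is Lipschitz and vanishes outside $(-1,1)$, and
$$v(z)=2c\,\mathbb E_\theta[\theta\,\delta_\theta(\langle\theta,z\rangle)].\tag{A.5}$$
Define
$$\mathcal G=\int v^T\Gamma v\,d\rho,\qquad\mathcal I=2c\,\mathbb E_\theta\int_{-1}^1\{(1-r^2)\delta_\theta'(r)^2+\kappa\,\delta_\theta(r)^2\}\,dr.$$
Note that $\mathcal I\ge\kappa\mathcal E$. A subscript $t$ indicates evaluation at $\rho_t$.

**Lemma A.3.** *Along the flow of Lemma A.2,*
$$\frac d{dt}\mathcal E_t=-2\mathcal G_t,\qquad\int_0^\infty\mathcal I_t\,dt\le H,\qquad\mathcal E_t\le\frac H{\kappa t}.$$

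*Proof.* Let $Z_t=S_t(Z_0)$ with $Z_0\sim\rho_0$. Take an independent copy $Z_t'$ and an independent $W\sim\nu$. Up to a constant, $\mathcal E_t=2\mathbb E\|Z_t-W\|-\mathbb E\|Z_t-Z_t'\|$. Differentiation gives the first identity.

By Liouville's formula, the entropy $H_t$ of $\rho_t$ relative to $\nu$ has derivative $-\int\operatorname{div}b_{\rho_t}\,d\rho_t$. Since $b_\rho$ is tangent to the sphere, $\int\operatorname{div}b_\rho\,d\nu=0$. By (A.5), for almost every $z$ and with $r=\langle\theta,z\rangle$,
$$\operatorname{div}b_\rho(z)=2c\,\mathbb E_\theta\big[(1-r^2)\delta_\theta'(r)-(d+1)r\,\delta_\theta(r)\big].$$
The projection of $\sigma$ on $\theta$ has density $\delta_\theta'$. Therefore
$$\int\operatorname{div}b_\rho\,d\rho=\int\operatorname{div}b_\rho\,d\sigma=2c\,\mathbb E_\theta\int\{(1-r^2)\delta_\theta'^2-(d+1)r\,\delta_\theta\delta_\theta'\}\,dr=\mathcal I,$$
where the last step is an integration by parts. As $H_t\ge0$, the second claim follows. Finally, $\mathcal E_t$ is nonincreasing, so $\kappa t\mathcal E_t\le\int_0^t\mathcal I_\tau\,d\tau\le H$. □

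The next lemma is the main step. It shows that a small discrepancy which produces little motion must be much smaller than the entropy dissipation. No lower bound on the density of $\rho$ is assumed, and the constant does not depend on its upper bound.

**Lemma A.4.** *For every law $\rho$ on $B$ with a bounded density and every $0<\eta\le1/100$,*
$$\mathcal E\le C\Big\{\eta\log(1/\eta)\,\mathcal I+\eta^{-2\kappa-1}\mathcal G+\eta^{-3\kappa-2}\,\mathcal I\sqrt{\mathcal E}\Big\}.$$

*Proof.* Fix a smooth probability density $\varphi$ supported in $B$, and put $\varphi_\eta=\eta^{-d}\varphi(\cdot/\eta)$. Let $\sigma_\eta$ be the image of $\sigma(dz)\varphi(\zeta)d\zeta$ under $(z,\zeta)\mapsto(1-4\eta)z+\eta\zeta$. It has total mass zero and is carried by $B_{1-3\eta}$.

*Step 1: approximation of $\sigma$.* Fix $\theta$, write $\delta=\delta_\theta$, and put
$$J_\theta=\int_{-1}^1\{(1-r^2)\delta'^2+\delta^2\}\,dr.$$
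Then $\mathbb E_\theta J_\theta\le C\mathcal I$. Some $r_1\in[-1/2,1/2]$ satisfies $\delta(r_1)^2\le J_\theta$. Integrating $\delta'$ from $r_1$ and using the Cauchy–Schwarz inequality gives
$$\delta(r)^2\le CJ_\theta\log\frac2{1-|r|},\qquad|r|<1.\tag{A.6}$$

The projected distribution function of $\sigma_\eta$ is a mixture of the functions $\delta\circ\ell_a$, where
$$\ell_a(r)=\frac{r-\eta a}{1-4\eta},\qquad|a|\le1.$$
These functions vanish outside $[-1,1]$, and on that interval $|\ell_a(r)-r|\le6\eta$. By (A.6), the integrals of $\delta^2$ and $(\delta\circ\ell_a)^2$ over $1-7\eta\le|r|\le1$ are at most $CJ_\theta\,\eta\log(1/\eta)$. For $|r|\le1-7\eta$,
$$|\delta(\ell_a(r))-\delta(r)|^2\le6\eta\int_{r-6\eta}^{r+6\eta}\delta'^2.$$
The integral of the right side over these $r$ is at most $72\eta^2\int_{|r|\le1-\eta}\delta'^2\le72\eta J_\theta$. Jensen's inequality and (A.4) now give
$$\|\sigma-\sigma_\eta\|_*^2\le C\eta\log(1/\eta)\,\mathcal I.\tag{A.7}$$

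*Step 2: reduction to the field inside the ball.* The Fourier transform of $\sigma_\eta$ is $\hat\sigma((1-4\eta)\xi)\hat\varphi(\eta\xi)$, and $|\hat\varphi(\eta\xi)|\le C(\eta\|\xi\|)^{-\kappa}$. By (A.4), the density of $\sigma_\eta$ has $L^2$ norm at most $C\eta^{-\kappa}\sqrt{\mathcal E}$.

The function $\phi(z)=\int\|z-z'\|\,\sigma(dz')$ has gradient $v$. Since $\sigma_\eta$ has mass zero, Poincaré's inequality on $B_{1-3\eta}$ yields
$$|\langle\sigma,\sigma_\eta\rangle_*|=\Big|\int\phi\,d\sigma_\eta\Big|\le C\eta^{-\kappa}\sqrt{\mathcal E}\,\Big(\int_{B_{1-3\eta}}\|v\|^2d\nu\Big)^{1/2}.$$
Insert this and (A.7) in $\mathcal E=\langle\sigma,\sigma-\sigma_\eta\rangle_*+\langle\sigma,\sigma_\eta\rangle_*$. We obtain
$$\mathcal E\le C\eta\log(1/\eta)\,\mathcal I+C\eta^{-2\kappa}\int_{B_{1-3\eta}}\|v\|^2d\nu.\tag{A.8}$$

*Step 3: replacing $\nu$ by $\rho$.* For a function $\psi(z)=\int e^{i\langle\xi,z\rangle}p(\xi)\,d\xi$, set
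$$[\psi]=\int|p|\,d\xi+\Big(\int\|\xi\|^{2\kappa}|p|^2d\xi\Big)^{1/2}.$$
Young's convolution inequality, together with $\|\xi\|^\kappa\le2^\kappa(\|\xi-\xi'\|^\kappa+\|\xi'\|^\kappa)$, gives the first of the following bounds. The Cauchy–Schwarz inequality and (A.4) give the second:
$$[\psi_1\psi_2]\le C[\psi_1][\psi_2],\qquad\Big|\int\psi\,d\sigma\Big|\le C[\psi]\sqrt{\mathcal E}.\tag{A.9}$$
Because $2\kappa>d$, we have $[\psi]\le C\|(1+\|\xi\|)^\kappa p\|_{L^2}$. Consequently
$$[\mathbb I_{B_r}*\varphi_a]\le Ca^{-\kappa}\qquad(r\le2,\ 0<a\le1).\tag{A.10}$$
Let $\chi=\mathbb I_{B_{1-2\eta}}*\varphi_\eta$. It takes values in $[0,1]$, equals one on $B_{1-3\eta}$, and vanishes outside $B_{1-\eta}$.

Put $\tilde\delta_\theta(r)=\delta_\theta(r)\min\{1,(1-|r|)_+/\eta\}$. By the product rule,
$$\int(\tilde\delta_\theta^2+\tilde\delta_\theta'^2)\,dr\le C\eta^{-2}J_\theta.$$
Define $\tilde v$ by (A.5) with $\tilde\delta_\theta$ in place of $\delta_\theta$. Then $\tilde v=v$ on $B_{1-\eta}$.

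Write $\tilde\delta_\theta(r)=\int e^{i\omega r}\gamma_\theta(\omega)\,d\omega$. Polar coordinates give $\tilde v(z)=\int e^{i\langle\xi,z\rangle}p(\xi)\,d\xi$, where
$$p(\omega\theta)=c''\omega^{1-d}\,\theta\,\{\gamma_\theta(\omega)-\gamma_{-\theta}(-\omega)\},\qquad\omega>0,$$
and $c''$ depends only on $d$. Since $2\kappa=d+1$,
$$\int\|p\|\,d\xi\le C\,\mathbb E_\theta\int|\gamma_\theta|\,d\omega,\qquad\int\|\xi\|^{2\kappa}\|p\|^2d\xi\le C\,\mathbb E_\theta\int\omega^2|\gamma_\theta|^2d\omega.$$
By the Cauchy–Schwarz inequality and Plancherel's theorem, each component of $\tilde v$ thus satisfies $[\tilde v_j]^2\le C\eta^{-2}\mathcal I$.

Finally, $\Gamma\ge\eta I_d$ on $B_{1-\eta}$. Using (A.9) and (A.10), we get
$$\int_{B_{1-3\eta}}\|v\|^2d\nu\le\int\chi\|v\|^2d\rho-\int\chi\|\tilde v\|^2d\sigma\le\eta^{-1}\mathcal G+C\eta^{-\kappa-2}\,\mathcal I\sqrt{\mathcal E}.$$
Substitution in (A.8) completes the proof. □

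### A.2 Proof of Theorem 2.1

The map $F_{P_x}$ is a $C^1$ diffeomorphism onto $B$, and $\rho_0$ has density at most $M$. Part (i) follows from Lemma A.2 with $R_t=S_t\circ F_{P_x}$; uniqueness again follows from (A.3). The first bound in (2.1) is in Lemma A.3.

Fix $t>0$ and put $q=(1+H)/t$. By Lemma A.3, $\mathcal E_t\le q$ and $\int_t^\infty\mathcal G_\tau\,d\tau\le q/2$. Hence
$$\frac1t\int_t^{2t}(\mathcal I_\tau+t\,\mathcal G_\tau)\,d\tau\le\frac{3q}2.$$
Since $1/t\le q$, there is $\tau\in[t,2t]$ with
$$\mathcal I_\tau\le2q,\qquad\mathcal G_\tau\le2q^2,\qquad\mathcal E_\tau\le q.$$
Take $\eta=q^{1/(6\kappa+6)}=q^{1/(3d+9)}$. If $\eta\le1/100$, Lemma A.4 gives
$$\mathcal E_{2t}\le\mathcal E_\tau\le Cq\{\eta\log(1/\eta)+\eta^{4\kappa+5}+\eta\}\le Cq^{1+1/(3d+10)}=Cq^{1+2\beta}.$$
If $\eta>1/100$, the same bound follows from $\mathcal E_{2t}\le q$ after enlarging $C$. This proves (ii).

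Because $\Gamma^2\le\Gamma$, we have $\mathbb E\|\partial_tR_t(Y|x)\|^2\le\mathcal G_t$. By Lemma A.3 and (2.1),
$$\int_t^{2t}\sqrt{\mathcal G_\tau}\,d\tau\le\sqrt{t\,\mathcal E_t/2}\le C(1+H)^{1/2+\beta}t^{-\beta}.$$
Sum this over the intervals $[2^jt,2^{j+1}t]$, $j\ge0$, and apply Minkowski's inequality. This gives (2.2). Almost every trajectory therefore has finite length and converges. By bounded convergence, the law of the limit has $\mathcal E=0$. By (A.4), that law is $\nu$. □

*Remark.* For general starting laws on $B$, the exponent in (2.2) cannot exceed $1/(d-1)$. Take $d\rho_0=\{1+\psi(z)\sin(z_1/\ell)\}\,d\nu$, where $0\le\psi\le1$ is a nonzero smooth radial function supported in $B$ and $\ell$ is small. Then $H\le\log2$, and (A.4) gives $\mathcal E_0=O(\ell^{d+1})$. Testing against $\ell\sin(z_1/\ell)$ shows that $\mathbb E\|Z_\infty-Z_0\|$ is at least a multiple of $\ell$. But $\mathbb E\|Z_t-Z_0\|\le\sqrt{t\mathcal E_0/2}$. A distance of order $\ell$ thus remains when $t$ is a small multiple of $\ell^{1-d}$.

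### A.3 Proof of Corollary 2.2

The approximations in Lemma A.2 are jointly measurable in the covariate and the starting point. So is $R_\infty(y|x)$. Its conditional law is $\nu$ for almost every $x$, which proves (i).

Geometric ranks are unchanged by translation and positive scaling, and they commute with orthogonal maps. Equation (1.1) also commutes with orthogonal maps. Uniqueness gives (ii), and the same equivariance at every finite $t$.

Under spherical symmetry, this forces $R_t(y|x)=r_t(\|y-a\|)U(y-a)$. The function $r_0$ is increasing and vanishes at zero. By injectivity and continuity in $t$, the same holds for every $r_t$. The limit $r_\infty$ is therefore nonnegative and nondecreasing where it exists. Since $r_\infty(\|Y-a\|)^d$ is uniform on $(0,1)$, (iii) follows. □

### A.4 Proof of Theorem 3.1

Here constants may also depend on $\tau$, on $P_x$, and on the constants in Conditions 2 and 3. Condition on the covariates, and relabel the observations with positive weight as $1,\dots,N$. The ratio $N/(nh_n^s)$ tends in probability to a positive constant, and $w_i:=w_{n,i}\le C/N$.

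*Existence.* For $N\ge3$ the responses are almost surely not collinear. Then $\hat R_0$ is strictly monotone, hence injective, with values in $B$. System (3.1) is locally Lipschitz as long as distinct trajectories do not meet.

Let $z,z'$ be two trajectories and let $v,v'$ be the corresponding values of the expression in braces in (3.1). We have
$$\frac d{dt}(1-\|z\|^2)=-2\langle z,v\rangle(1-\|z\|^2),$$
so the trajectories stay in $B$. For the lifted points $\bar z=(z,\sqrt{1-\|z\|^2})$ and $\bar z'$, direct calculation gives
$$\frac d{dt}\|\bar z-\bar z'\|^2=2\langle v-v',z-z'\rangle-(\langle z,v\rangle+\langle z',v'\rangle)\|\bar z-\bar z'\|^2\ge-C\|\bar z-\bar z'\|^2.$$
The inequality holds because $U$ is monotone and $F_\nu$ is Lipschitz. Thus no collision occurs in finite time.

*Error bound.* For $i=0,\dots,N$, put
$$Z_i(t)=R_t(Y_i|x),\qquad e_i(t)=\|\hat R_t(Y_i)-Z_i(t)\|,\qquad r_{ij}=\|Z_i(0)-Z_j(0)\|,$$
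$$\zeta_i(t)=\Big\|\sum_{j=1}^Nw_jU(Z_i(t)-Z_j(t))-F_{\rho_t}(Z_i(t))\Big\|.$$
Given $Y_i$, the terms with $j\ne i$ are independent and bounded by $w_j$. By Condition 2, their means differ from $w_jF_{\rho_t}(Z_i(t))$ by at most $Cw_jh_n^\lambda$. Hence
$$\mathbb E\zeta_i(t)\le C\epsilon_n,\qquad\text{where }\epsilon_n=N^{-1/2}+h_n^\lambda.$$
The same argument gives $\mathbb Ee_i(0)\le C\epsilon_n$. The maps $S_t^{-1}$, $t\le\tau$, are uniformly Lipschitz. So (A.1) gives
$$e_i(t)\le e_i(0)+C\int_0^t\Big\{e_i+\zeta_i+\sum_{j\ge1,\,j\ne i}w_j\frac{e_i+e_j}{r_{ij}}\Big\}.\tag{A.11}$$

Let $W_i=\sum_{j\ge1,\,j\ne i}w_j/r_{ij}$. We claim that $\max_iW_i=O_P(1)$. By Condition 2 and Lemma A.1, the $Z_j(0)$ have uniformly bounded densities. Thus $\mathbb P(r_{ij}\le r\,|\,Y_i)\le Cr^2$ for all $r>0$.

Fix $a\in(0,1)$. All $r_{ij}$ exceed $a/N$ except on an event of probability at most $Ca^2$. Given $Y_i$, the variables $w_j/\max(r_{ij},a/N)$ are independent. Their first moments sum to at most $C$, their second moments to $O(N^{-1}\log N)$, and their fourth moments to $O(N^{-1})$. Their sum therefore has fourth central moment at most $C_a/N$. A union bound gives
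$$\mathbb P\big(\max_iW_i>C+u\big)\le Ca^2+C_au^{-4},$$
which proves the claim.

Multiply (A.11) by $w_i$ and sum over $i\ge1$. The double sum equals $2\sum_iw_iW_ie_i$. Gronwall's inequality yields
$$\sup_{t\le\tau}\sum_{i\ge1}w_ie_i(t)=O_P(\epsilon_n).$$
The errors $e_j$, $j\ge1$, do not depend on $Y_0$, and $\mathbb E(r_{0j}^{-1}|Y_j)\le C$. Hence $\int_0^\tau\sum_jw_je_j/r_{0j}=O_P(\epsilon_n)$. Applying Gronwall's inequality to (A.11) with $i=0$ finishes the proof. □

### A.5 Proof of Theorem 3.2

Write $f=f(\cdot|x)$ and $\epsilon=\int|\tilde f-f|$. Let $\tilde H$ be the entropy $H$ computed from $\tilde f$.

*A deterministic bound.* We have $\sup_y\|\tilde R_0-R_0\|\le\epsilon$. The field that drives $\tilde R_t$ is computed from the image of $\tilde f$ under $\tilde R_t$. Using the image of $f$ instead changes this field by at most $\epsilon$. Apply (A.3) with $Z=R_t(Y|x)$ and $\tilde Z=\tilde R_t(Y)$, where $Y\sim P_x$. Gronwall's inequality gives
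$$\sup_{t\le\tau}\sup_y\|\tilde R_t(y)-R_t(y|x)\|\le C_{\tau,M}\,\epsilon.$$
After time $\tau$, we use (2.2) for each of the two flows. The oscillation $\sup_{\tau\le t\le\infty}\|\tilde R_t-\tilde R_\tau\|$ is at most 2, so its integrals against $f$ and $\tilde f$ differ by at most $2\epsilon$. Therefore
$$\int\sup_{0\le t\le\infty}\|\tilde R_t-R_t\|\,f\,dy\le(C_{\tau,M}+2)\,\epsilon+C(2+H+\tilde H)\,\tau^{-\beta}.\tag{A.12}$$
As $\tau$ is arbitrary, it suffices to show that $\epsilon=o_P(1)$ and $\tilde H=O_P(1)$.

*The density estimate.* Condition on the covariates, as in Section A.4. By Condition 2 and continuity of translation in $L^1$, $\mathbb E\tilde f\to f$ in $L^1$. Also,
$$\int\operatorname{Var}\tilde f(y)\,dy=O\big(1/(Na_n^d)\big)\to0.$$
So $\tilde f\to f$ in probability in $L^1$ on every ball. Both are probability densities, and hence $\epsilon=o_P(1)$.

*The entropy.* Let $\tilde P$ be the law with density $\tilde f$. A change of variables gives
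$$\tilde H=\log\operatorname{vol}(B)+\int\tilde f\log\tilde f-\int\tilde f\log\det A_{\tilde P}.$$
The first integral is at most $\int\tilde f^2$. This is $O_P(1)$, by the variance bound and the boundedness of $\mathbb E\tilde f$. By Lemma A.1, with probability tending to one,
$$-\log\det A_{\tilde P}(y)\le-\log c_0+(d+2)\log(1+\|y\|)\qquad\text{for all }y.$$
The tail bound in Condition 2 gives $\int\tilde f\log(1+\|y\|)\,dy=O_P(1)$. Thus $\tilde H=O_P(1)$. □

### A.6 Proof of Corollary 4.1

The first claim follows from Theorem 2.1(iii). For $r<1$ and $0<a\le1$, the indicator of $\bar B_r$ lies between $\mathbb I_{B_{r-a}}*\varphi_a$ and $\mathbb I_{B_{r+a}}*\varphi_a$, where a ball of negative radius is empty. By (A.9) and (A.10),
$$|\rho_t(\bar B_r)-\nu(\bar B_r)|\le C\big(a+a^{-\kappa}\sqrt{\mathcal E_t}\big).$$
Optimizing over $a$ and using (2.1) gives (4.1).

For any $a>0$, the symmetric difference in (4.2) is contained in
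$$\{\|\tilde R_{t_n}-R_\infty\|>a\}\cup\big\{\big|\|R_\infty\|-\alpha^{1/d}\big|\le a\big\}.$$
The $P_x$-measure of the first set tends to zero in probability, by Theorems 2.1 and 3.2. That of the second is at most $2da$. Since $a$ is arbitrary, (4.2) follows. □
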